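# The Largest Gain of Active Regression over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much faster a regression function can be learned from noisy labels when each query may depend on the earlier answers. Such adaptivity does not improve the minimax rate over Hölder balls, while it does for non-convex classes such as boundary fragments. We determine its largest possible effect over all bounded convex classes. If an active learner has squared $L^2$ risk $O(n^{-a})$ with $0<a<1$, then some non-adaptive design has risk $O(n^{-b})$ with $b=\max\{a^2,\ a/(1+a)\}$. The exponent $a/(1+a)$ comes from metric entropy and holds for every bounded class. The exponent $a^2$ comes from convexity and is the larger one when $a>(\sqrt5-1)/2$. For every $a$, we construct a symmetric convex class on the unit interval that attains both rates up to logarithmic factors. Consequently, the largest improvement of the risk exponent that adaptivity can bring over a bounded convex class is exactly $\sqrt5-2$.

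## 1 INTRODUCTION

In many regression problems, the learner decides where the unknown function is measured. It may fix all the locations in advance, using only its knowledge of the function class. It may also proceed sequentially, using the first labels to find out where further labels are most useful. We call the first kind of learner *passive* and the second *active*. Castro et al. (2005) proved that the two have the same minimax rate over Hölder balls. For boundary fragments in dimension $d$, active learning improves the squared risk from $n^{-1/d}$ to $n^{-1/(d-1)}$, up to logarithms (Korostelev, 1999; Castro et al., 2005). Other comparisons concern sparse vectors (Arias-Castro et al., 2013) and spatially inhomogeneous functions (Bull, 2013).

Each of these results is tied to one class. Most standard classes are convex, including Sobolev, Besov and kernel balls, monotone functions, and convex hulls of dictionaries. The question of how much adaptivity can help on an arbitrary convex class is known as the *adaption problem* (Novak, 1996). For exact function values, Heinrich (2023, 2024) showed that randomized algorithms can gain a power of $n$. For exact and unrestricted linear measurements, Krieg et al. (2024, 2026) bounded the gain, and the first of these papers singles out function values as a main open direction. For noisy values, Plaskota (1996) observed that adaptivity lets a deterministic learner simulate randomization, an effect that disappears once passive learners may randomize.

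These works leave the statistical question open. The general noiseless bounds allow a gain of $1$ in the exponent of the squared error, whereas with noise that exponent never exceeds $1$ on a non-trivial convex class. The best general comparison we know of in the noisy setting follows from standard entropy arguments (e.g., Yang and Barron, 1999). It turns an active exponent $a$ into a passive exponent $a/(1+a)$ and makes no use of convexity.

This paper solves the problem for $L^2$ regression with Gaussian noise over bounded convex classes. Our contributions are: **1)** We show that the existence of a good active learner forces fast eigenvalue decay for every distribution of perturbations that is hard to observe (Lem. 3). **2)** From this we derive a passive learner with exponent $a^2$ whenever $a>1/2$ (Thm. 1). The result loses no logarithmic factor and needs no symmetry or smoothness. **3)** We construct symmetric convex classes, together with an active learner, for which $\max\{a^2,a/(1+a)\}$ cannot be improved (Thm. 2).

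## 2 PROBLEM FORMULATION

Let $(\mathcal X,\mu)$ be a probability space with $L^2(\mu)$ separable. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and add a subscript $\xi$ for another probability measure $\xi$. The Euclidean norm is $|\cdot|$.

Let $\mathcal F$ be a non-empty class of measurable functions $\mathcal X\to[-1,1]$. The learner knows $\mathcal F$ and $\mu$, but not $f\in\mathcal F$. At step $t$ it selects $x_t\in\mathcal X$ and observes
$$y_t=f(x_t)+\zeta_t,$$
where the $\zeta_t$ are independent standard Gaussian variables. After $n$ steps it returns $\hat f\in L^2(\mu)$. An *active* learner chooses $x_t$ as a measurable function of a random seed and of $y_1,\dots,y_{t-1}$. A *passive* learner chooses all its queries from the seed alone.

**Definition 1.** The active and passive minimax risks are
$$R^{\rm act}_n:=\inf_{\text{active}}\ \sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2,\qquad R^{\rm pas}_n:=\inf_{\text{passive}}\ \sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

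**Assumption 1.** There are $a\in(0,1)$ and $C_0\ge1$ such that $R_n^{\rm act}\le C_0n^{-a}$ for all $n\ge1$.

Under Asm. 1, we fix for each $n$ an active learner $\mathfrak A_n$ with risk at most $2C_0n^{-a}$. The letters $c,C$ denote positive constants that depend only on $a$ and $C_0$ and may change from line to line.

**Discussion.** As in Castro et al. (2005), a passive learner may use any design, and need not sample from $\mu$. The comparison therefore measures the value of feedback alone. The range of $a$ is natural for convex classes. If $\mathcal F$ contains two functions that differ in $L^2(\mu)$, it contains the segment between them, and a two-point argument shows that $R_n^{\rm act}$ is at least of order $1/n$.

### 2.1 An Entropy Baseline

A noisy label carries a bounded amount of information, so a class that can be learned actively cannot be too large.

**Lemma 1.** *Under Asm. 1, for every $\varepsilon\in(0,1]$ there is an $\varepsilon$-net $\mathcal N\subset\mathcal F$ of $\mathcal F$ in $L^2(\mu)$ with $\log|\mathcal N|\le C\varepsilon^{-2/a}$.*

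Sampling from $\mu$ and selecting an element of the net gives the standard comparison.

**Proposition 1.** *Under Asm. 1, $R^{\rm pas}_N\le CN^{-a/(1+a)}$.*

Boundary fragments show that this is the right relation for general classes, since $a=1/(d-1)$ gives $a/(1+a)=1/d$. In particular, for $d=2$ a nearly parametric active rate coexists with the passive rate $N^{-1/2}$. We now show that convexity rules this out.

## 3 FROM ACTIVE LEARNERS TO PASSIVE DESIGNS

Throughout this section, $\mathcal F$ is convex and Asm. 1 holds with $a>1/2$. The proofs are in App. A.

### 3.1 Directions That Are Hard to Observe

Fix $N\ge2$ and let $\varepsilon^2:=N^{-a^2}$. Let $\mathcal N$ be the net of Lem. 1, let $V\subset L^2(\mu)$ be its span, and let $\Pi$ be the orthogonal projection onto $V$. Set
$$\bar n:=N(1+\dim V)^2,\qquad \mathcal G:=\{(f-f')/2:\ f,f'\in\mathcal F\}.$$
The set $\mathcal G$ is convex and symmetric.

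**A compact set of designs.** The *average design* of $\mathfrak A_n$ is the law of $x_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,n\}$. The noise makes these laws uniformly dominated. This is why we need no compactness assumption on $\mathcal X$ or $\mathcal F$.

**Lemma 2.** *There are a probability measure $\xi_*$ and a convex, weakly compact set $\Xi\subset L^2(\xi_*)$ of probability densities that contains the average design of $\mathfrak A_n$ for every $n\le\bar n$ and every prior on $\mathcal F$.*

We identify each density with its measure.

**An eigenvalue bound.** For a finitely supported distribution $\nu$ on $\mathcal G$, define
$$\Sigma_\nu:=\mathbb E_{h\sim\nu}[\Pi h\otimes\Pi h],\qquad \gamma(\nu):=\sup_{\xi\in\Xi}\mathbb E_{h\sim\nu}\|h\|_\xi^2 .$$
The operator $\Sigma_\nu$ measures how much the perturbations $h$ matter for the loss. The number $\gamma(\nu)$ measures how visible they are to a query that is independent of $h$.

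**Lemma 3.** *Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma_\nu$. For all $1\le d\le\dim V$ and $1\le n\le\bar n$,*
$$\sigma_d\le 2eC_0\,n^{-a}\Big(1+\frac{n\,\gamma(\nu)}{d^2}\Big).$$

An active learner facing a single perturbation might locate it and then observe it well. The proof prevents this by superposing all the perturbations. Convexity gives a smooth $d$-parameter family in $\mathcal F$ whose Fisher information at each point is small for every value of the parameter.

For $a>1/2$ the resulting eigenvalue bounds are summable. Duality then yields one design that serves all but a few directions.

**Lemma 4.** *Let $k\ge1$ be an integer and $\gamma\in[1/N,1]$. Put $\beta^2:=C\gamma^ak^{1-2a}$ for a suitable $C$. There are a design $\xi\in\Xi$ and a subspace $E\subset V$, with $\dim E\le Ck$ and with $E=\{0\}$ if $k=1$, such that the following holds. For every unit vector $u\in V$ orthogonal to $E$, there is $w_u\in L^2(\xi)$ with*
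$$\|w_u\|_\xi^2\le\beta^2/\gamma,\qquad \sup_{h\in\mathcal G}\big|\langle u,h\rangle-\langle w_u,h\rangle_\xi\big|\le\beta .$$

### 3.2 The Passive Learner

Let $K=2^L$ be the largest power of two not exceeding $N^a$. For $l=0,\dots,L$, apply Lem. 4 with
$$k_l:=2^l,\qquad \gamma_l:=k_l^{\,a}K^{1-a}/N\in[1/N,1], \tag{1}$$
and call the results $\xi_l,E_l,\beta_l$. Let $U_l:=E_0+\dots+E_l$. Define $W_l:=U_{l+1}\ominus U_l$ for $l<L$, and $W_L:=V\ominus U_L$. Since $E_0=\{0\}$, the spaces $W_l$ form an orthogonal decomposition of $V$. Moreover, $W_l\perp E_l$.

We choose a finite set $\mathcal U_l$ of unit vectors in each $W_l$. For $l<L$, it is a $1/2$-net of the unit sphere, of size at most $5^{\dim W_l}$. For $l=L$, it consists of the normalized non-zero projections onto $W_L$ of the differences $s-s'$ with $s,s'\in\mathcal N$. We have $\dim W_l\le\dim E_{l+1}$ for $l<L$, and $\log|\mathcal N|\le CK$. Hence $|\mathcal U_l|\le e^{Ck_l}$ for all $l$. By construction,
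$$\sum_l\max_{u\in\mathcal U_l}\langle u,s-s'\rangle^2\ \ge\ \tfrac14\|s-s'\|^2\qquad\text{for all }s,s'\in\mathcal N. \tag{2}$$
Blocks with empty $\mathcal U_l$ are skipped.

> **Algorithm 1: Passive estimation by blocks**
>
> 1. Fix any $f_0\in\mathcal F$.
> 2. For each $l$, let $m_l$ be the smallest odd integer above $8\log\big((L+1)|\mathcal U_l|/\varepsilon^2\big)$. Query $m_l$ groups of $\lceil20/\gamma_l\rceil$ independent points drawn from $\xi_l$.
> 3. For each $u\in\mathcal U_l$, average $\langle u,f_0\rangle+w_u(x)(y-f_0(x))$ within each of these groups. Let $\hat z(u)$ be the median of the averages.
> 4. Return an $s\in\mathcal N$ minimizing $\sum_l\max_{u\in\mathcal U_l}\big(\langle u,s\rangle-\hat z(u)\big)^2$.

Several ingredients are classical. The weights $w_u$ come from the duality between affine estimators and moduli of continuity (Donoho, 1994). Fitting to finitely many estimated functionals follows polyhedral estimation (Juditsky and Nemirovski, 2020) and multivariate median-of-means (Lugosi and Mendelson, 2019). Placing a Euclidean family inside a convex class, as in Lem. 3, is in the spirit of the Hilbert numbers used by Krieg et al. (2024).

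### 3.3 Risk Bound

**Theorem 1.** *If $\mathcal F$ is convex and Asm. 1 holds with $a\in(1/2,1)$, then for all $N\ge1$,*
$$R_N^{\rm pas}\le C\,N^{-a^2}.$$

**Origin of the square.** Asm. 1 enters twice. By Lem. 4 with $\gamma=k/N$, a block with $e^{O(k)}$ test directions can be estimated from about $N$ labels with squared error $N^{-a}k^{1-a}$. By Lem. 1, accuracy $\varepsilon$ never requires $k$ above $\varepsilon^{-2/a}$. Solving $\varepsilon^2=N^{-a}\varepsilon^{-2(1-a)/a}$ gives $\varepsilon^2=N^{-a^2}$.

**Limitations.** The designs come from a minimax theorem and the estimator searches a net, so Thm. 1 makes no computational claim. The proof also relies on a Hilbertian loss, a uniform bound on the functions, and a fixed noise level.

## 4 A MATCHING CONSTRUCTION

We now show that the better of Prop. 1 and Thm. 1 is optimal. The proofs are in App. B.

### 4.1 Means of Distributions on the Cube

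Fix integers $H,M\ge1$ and an amplitude $0<\alpha\le1/M$. Let $Q:=\{-1,1\}^H$, and let $\mathbb E_Q$ denote the uniform average over $Q$. A *probe* is an odd function $\varphi:Q\to[-1,1]\cap M^{-1}\mathbb Z$ with $\mathbb E_Q\varphi^2\le4/M^2$. Let $\Phi$ be the finite set of probes.

A *component* has domain $\{1,\dots,H\}\cup\Phi$. Each probability distribution $\rho$ on $Q$, with mean vector $m(\rho)$, defines the function
$$f_\rho(i):=\alpha\,m_i(\rho),\qquad f_\rho(\varphi):=\mathbb E_{q\sim\rho}\,\varphi(q).$$
These functions take values in $[-1,1]$ and form a convex set. The set is symmetric, because reflecting $\rho$ changes the sign of $f_\rho$. A probe is thus a noisy statistical query (Kearns, 1998). It can have a large value under a particular $\rho$, but it is small on average over point masses.

**Lemma 5.** *For any passive learner with at most $HM^2/8$ queries and output $\hat m\in\mathbb R^H$, we have $\sup_\rho\mathbb E|\hat m-m(\rho)|^2/H\ge1/2$.*

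### 4.2 Learning Where to Query

Call an odd function $\psi:Q\to[-1,1]$ *light* if $\mathbb E_Q\psi^2\le1/M^2$. By randomized rounding, one query gives an unbiased estimate of $\mathbb E_\rho\psi$ with variance at most $2$.

The function $q_i/M$ is light, but reading $m_i(\rho)$ through it multiplies the variance by $M^2$. The active learner instead looks for a region that is rare under the uniform distribution and accounts for the mean of $\rho$. On such a region, $q_i$ can be read without attenuation. Since $\rho$ is an arbitrary mixture, the learner must also control the contribution of everything outside the region. We obtain this control from a stationarity condition.

Let $\omega(z):=\min\{1,(2-|z|)_+\}$, $\ell(z):=\int_0^z\omega$, and $\lambda:=100\log(2M^2)$. For $u\in\mathbb R^H$, define
$$\Psi(u):=\frac\lambda2|u|^2-\mathbb E_\rho\,\ell(u\cdot q).$$
Differentiation gives the identity
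$$m_i(\rho)=\mathbb E_\rho\big[(1-\omega(u\cdot q))\,q_i\big]+\lambda u_i-\partial_i\Psi(u). \tag{3}$$
If $|u|^2\le50/\lambda$, the function inside the expectation is light. The second term is known. The third is small at an approximate stationary point of $\Psi$, which randomized coordinate descent finds in a number of steps independent of $H$.

> **Algorithm 2: Active estimation of $m(\rho)$**
>
> **Input:** accuracy $\delta\in(0,1]$. Set $T:=\lceil(\lambda+1)/\delta^2\rceil$ and $J:=1+\lceil2\log_{10}(1/\delta)\rceil$.
>
> 1. Set $u^0:=0$. For $t=0,\dots,T-1$:
>    - Draw $i$ uniformly. Estimate the mean of the light function $\omega(u^t\cdot q)q_i/M$ from $\lceil2M^2/\delta^2\rceil$ queries, and call the average $Y$.
>    - Obtain $u^{t+1}$ by subtracting $(\lambda u_i^t-MY)/(\lambda+1)$ from coordinate $i$ of $u^t$.
> 2. Let $u:=u^\tau$ with $\tau$ uniform on $\{0,\dots,T-1\}$. If $|u|^2>50/\lambda$, restart from step 1. After $J$ failed attempts, return $0$.
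> 3. For each $i$, estimate the mean of $(1-\omega(u\cdot q))q_i$ from $\lceil2/\delta^2\rceil$ queries. Add $\lambda u_i$ to obtain $\hat m_i$.

Step 1 is a noisy form of boosting as coordinate descent on a bounded margin loss (Mason et al., 1999). Its analysis uses the random-iterate argument of Ghadimi and Lan (2013).

**Lemma 6.** *For every $\delta\in(0,1]$, an active learner achieves $\sup_\rho\mathbb E|\hat m-m(\rho)|^2/H\le7\delta^2$ with at most*
$$C\log(2M)\log(2/\delta)\ \frac{H+M^2\min\{H,\delta^{-2}\}}{\delta^2}$$
*queries, where $C$ is absolute.*

At constant accuracy, the active cost is about $H+M^2$, while the passive cost is at least of order $HM^2$. Combining components at all scales gives a single class.

**Theorem 2.** *Let $a\in(0,1)$ and $b:=\max\{a^2,a/(1+a)\}$. There is a symmetric convex class of functions $[0,1)\to[-1,1]$ such that, with $\mu$ the Lebesgue measure and for all $n\ge2$,*
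$$R_n^{\rm act}\le C\Big(\frac{\log^3n}{n}\Big)^{a},\qquad R_n^{\rm pas}\ge\frac{c\,n^{-b}}{\log^2n}.$$

Define the *exponent* of a risk sequence as the supremum of all $s$ for which it is $O(n^{-s})$.

**Corollary 1.** *For $a\in(0,1)$, the smallest passive exponent of a bounded convex class with active exponent at least $a$ is $\max\{a^2,a/(1+a)\}$. Over bounded convex classes with more than one element in $L^2(\mu)$, the largest difference between the two exponents is $\sqrt5-2$.*

## 5 CONCLUSION

We determined the largest gain of adaptive sampling in noisy $L^2$ regression over bounded convex classes. For active exponents up to $(\sqrt5-1)/2$, convexity does not limit the gain at all. Above this threshold it does, and the gain vanishes as the active rate approaches the parametric one. The logarithmic factors in Thm. 2 and the corresponding exponents for other losses remain open.

## A Proofs in Sect. 2 and 3

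We use the Kneser–Fan minimax theorem (see Sion, 1958) in the following form. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. If $\Gamma:\mathcal K\times\mathcal C\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal K}\sup_{\mathcal C}\Gamma=\sup_{\mathcal C}\min_{\mathcal K}\Gamma$.

For a learner with $n$ queries and a bounded measurable $f$, let $P_f$ be the joint law of the seed and the answers. Then
$$\frac{dP_f}{dP_0}=\exp\Big(\sum_{t}\big(f(x_t)y_t-\tfrac12f(x_t)^2\big)\Big).$$
The square of this ratio equals $\frac{dP_{2f}}{dP_0}\exp\big(\sum_tf(x_t)^2\big)$. For $|f|\le1$ it follows that
$$\mathrm{KL}(P_f\|P_0)\le n/2,\qquad \mathbb E_0\big[(dP_f/dP_0)^2\big]\le e^n. \tag{4}$$

*Proof of Lem. 1.* Let $n:=\lceil(16C_0/\varepsilon^2)^{1/a}\rceil$. Take any finite $\mathcal N\subset\mathcal F$ with pairwise distances greater than $\varepsilon$, and draw $f$ uniformly from it. The risk of $\mathfrak A_n$ is at most $\varepsilon^2/8$. By Markov's inequality, the element of $\mathcal N$ nearest to its output is $f$ with probability at least $1/2$. By (4), the mutual information between $f$ and the observations is at most $n/2$. Fano's inequality gives $\log|\mathcal N|\le n+2\log2$. A maximal such set is an $\varepsilon$-net. ∎

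*Proof of Lem. 2.* Let $\xi^{(n)}$ be the average design of $\mathfrak A_n$ under $P_0$. Set $\xi_*:=\bar n^{-1}\sum_{n\le\bar n}\xi^{(n)}$ and
$$\Xi:=\Big\{p\in L^2(\xi_*):\ p\ge0,\ \int p\,d\xi_*=1,\ \int p^2d\xi_*\le\bar ne^{\bar n}\Big\}.$$
This set is closed, bounded and convex, and hence weakly compact.

Under any prior, the likelihood ratio $D$ with respect to $P_0$ satisfies $\mathbb E_0D^2\le e^n$, by (4) and Jensen's inequality. The average design has density $p(x)=\mathbb E_0[D\mid x_\tau=x]$ with respect to $\xi^{(n)}$, so $\int p^2d\xi^{(n)}\le e^n$. Let $r:=d\xi^{(n)}/d\xi_*$, which is at most $\bar n$. The density with respect to $\xi_*$ is $pr$, and $\int p^2r^2d\xi_*\le\bar ne^n$. ∎

*Proof of Lem. 3.* We may assume $\sigma_d>0$.

① **First**, we build a family in $\mathcal F$. Let $v_1,\dots,v_d\in V$ be orthonormal eigenvectors for $\sigma_1,\dots,\sigma_d$. For each $h$ in the support of $\nu$, fix $f_h,f_h'\in\mathcal F$ with $h=(f_h-f_h')/2$, and put
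$$r_h:=\Big(\frac{\langle h,v_i\rangle}{\sqrt{d\,\sigma_i}}\Big)_{i\le d}\in\mathbb R^d .$$
Then $\mathbb E_\nu[r_hr_h^\top]=I/d$, and therefore $\mathbb E_\nu|r_h|\le1$. Fix $f_0\in\mathcal F$. For $\theta\in\mathbb R^d$, define
$$g_\theta:=\big(1-\mathbb E_\nu|r_h|\big)f_0+\mathbb E_\nu\Big[|r_h|\Big(\frac{f_h+f_h'}2+\sin\Big(\frac{r_h\cdot\theta}{|r_h|}\Big)h\Big)\Big],$$
omitting the terms with $r_h=0$. The function multiplying $|r_h|$ lies on the segment between $f_h$ and $f'_h$. Thus $g_\theta$ is a finite convex combination of elements of $\mathcal F$, and $g_\theta\in\mathcal F$.

② **Second**, we compute derivatives. We have
$$\nabla_\theta g_\theta(x)=\mathbb E_\nu\big[\cos(r_h\cdot\theta/|r_h|)\,h(x)\,r_h\big].$$
Taking the inner product with an arbitrary unit vector and applying Cauchy–Schwarz gives, for all $\theta$ and $x$,
$$|\nabla_\theta g_\theta(x)|^2\le\frac1d\,\mathbb E_\nu h(x)^2. \tag{5}$$
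Let $\theta\sim N(0,I_d)$ and $\chi_i(\theta):=\langle g_\theta,v_i\rangle$. The variable $r_h\cdot\theta/|r_h|$ is standard Gaussian, so its cosine has mean $e^{-1/2}$. Therefore
$$\mathbb E\sum_{i\le d}\partial_i\chi_i(\theta)=e^{-1/2}\sum_{i\le d}\sqrt{\sigma_i/d}\ \ge\ \sqrt{d\,\sigma_d/e}. \tag{6}$$

③ **Finally**, we apply the van Trees argument (Gill and Levit, 1995). Run $\mathfrak A_n$ on $g_\theta$ and let $\hat\chi_i:=\langle\hat f,v_i\rangle$. Then $\mathbb E|\hat\chi-\chi(\theta)|^2\le2C_0n^{-a}$.

Once the seed and the answers are fixed, the queries and the output do not depend on $\theta$. Given the seed, the gradient in $\theta$ of the log-density of $(\theta,y_1,\dots,y_n)$ is therefore
$$Z=-\theta+\sum_{t\le n}\big(y_t-g_\theta(x_t)\big)\nabla_\theta g_\theta(x_t).$$
Given $\theta$, the summands are martingale differences. By (5) and Lem. 2,
$$\mathbb E|Z|^2=d+\sum_{t\le n}\mathbb E|\nabla_\theta g_\theta(x_t)|^2\le d+\frac{n\gamma(\nu)}d .$$
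The density has Gaussian decay in $\theta$, and $\chi$ and its derivatives are bounded. Integration by parts in each $\theta_i$ gives $\mathbb E[(\hat\chi-\chi(\theta))\cdot Z]=\mathbb E\sum_i\partial_i\chi_i(\theta)$. By (6) and Cauchy–Schwarz,
$$\frac{d\,\sigma_d}e\le2C_0n^{-a}\Big(d+\frac{n\gamma(\nu)}d\Big).$$
Multiplying by $e/d$ proves the lemma. ∎

*Proof of Lem. 4.* Apply Lem. 3 with $n=\lceil d^2/\gamma\rceil$, which is at most $\min\{2d^2/\gamma,\bar n\}$. This gives $\sigma_d\le C(\gamma/d^2)^a(1+\gamma(\nu)/\gamma)$. Put $\kappa:=(\gamma/k^2)^a$. Since $2a>1$, there is $C_1$ such that every finitely supported $\nu$ satisfies
$$\sum_{d\ge k}\sigma_d\le C_1k\kappa\big(1+\gamma(\nu)/\gamma\big). \tag{7}$$

For self-adjoint $P$ on $V$ with $0\preceq P\preceq I$, and for $\xi\in\Xi$, let
$$\Gamma(P,\xi;\nu):=\kappa\operatorname{tr}P+\operatorname{tr}\big((I-P)\Sigma_\nu\big)-\frac{C_1k\kappa}{\gamma}\,\mathbb E_\nu\|h\|_\xi^2 .$$
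This function is affine in $(P,\xi)$ and in $\nu$. It is continuous in $(P,\xi)$ when $\Xi$ carries the weak topology, because each $h^2$ is bounded.

The minimum over $P$ of the first two terms is $\sum_d\min\{\sigma_d,\kappa\}$, which is at most $k\kappa+\sum_{d\ge k}\sigma_d$. The minimum over $\xi$ of the last term is $-C_1k\kappa\gamma(\nu)/\gamma$. By (7), $\min_{P,\xi}\Gamma\le(1+C_1)k\kappa$ for every $\nu$. When $k=1$, we allow only $P=0$, and (7) gives the same bound.

The minimax theorem provides one pair $(P,\xi)$ that satisfies this bound for all $\nu$. Applying it to point masses gives
$$\kappa\operatorname{tr}P+\langle\Pi h,(I-P)\Pi h\rangle\le(1+C_1)k\kappa\big(1+\|h\|_\xi^2/\gamma\big)\qquad\text{for all }h\in\mathcal G. \tag{8}$$
Taking $h=0$ shows that $\operatorname{tr}P\le(1+C_1)k$. Let $E$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1/2$. Then $\dim E\le2(1+C_1)k$, and $E=\{0\}$ if $k=1$.

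Set $\beta^2:=2(1+C_1)k\kappa$, and note that $k\kappa=\gamma^ak^{1-2a}$. For a unit vector $u\in V$ orthogonal to $E$, we have $\langle u,h\rangle^2\le2\langle\Pi h,(I-P)\Pi h\rangle$. Hence (8) implies
$$\langle u,h\rangle\le\beta+\beta\|h\|_\xi/\sqrt\gamma\qquad\text{for all }h\in\mathcal G.$$
Equivalently,
$$\sup_{h\in\mathcal G}\ \min_{\|w\|_\xi\le\beta/\sqrt\gamma}\big(\langle u,h\rangle-\langle w,h\rangle_\xi\big)\le\beta .$$
The ball is weakly compact, so a second use of the minimax theorem gives $w_u$. The symmetry of $\mathcal G$ makes the bound two-sided. ∎

*Proof of Thm. 1.* ① **First**, we bound the error in each test direction. For $u\in\mathcal U_l$, apply Lem. 4 to $h=(f-f_0)/2$. The statistic in step 3 of Alg. 1 has mean within $2\beta_l$ of $\langle u,f\rangle$. Its variance is at most
$$\int w_u^2\big((f-f_0)^2+1\big)\,d\xi_l\le5\beta_l^2/\gamma_l.$$
By Chebyshev's inequality, a group average deviates from its mean by more than $\beta_l$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-m_l/8}$. A union bound shows that, with probability at least $1-\varepsilon^2$,
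$$|\hat z(u)-\langle u,f\rangle|\le3\beta_l\qquad\text{for all }l\text{ and all }u\in\mathcal U_l. \tag{9}$$

② **Second**, we analyze the selection step. For an array $z$ indexed by the test directions, define the norm $\|z\|_*:=\big(\sum_l\max_{u\in\mathcal U_l}z(u)^2\big)^{1/2}$. For $v\in L^2(\mu)$, let $z_v(u):=\langle u,v\rangle$. Orthogonality of the blocks gives $\|z_v\|_*\le\|v\|$.

Choose $s^*\in\mathcal N$ with $\|s^*-f\|\le\varepsilon$. On the event (9),
$$\|z_{s^*}-\hat z\|_*\le\Delta:=\varepsilon+3\Big(\sum_l\beta_l^2\Big)^{1/2}.$$
The output $\hat s$ satisfies the same inequality, since it is a minimizer. Then (2) gives $\|\hat s-s^*\|\le4\Delta$. Outside the event (9), the squared loss is at most $4$. Thus Alg. 1 has
$$\text{risk}\le C\Big(\varepsilon^2+\sum_l\beta_l^2\Big),\qquad \#\text{queries}\le C\sum_l\frac{1+\log\big((L+1)|\mathcal U_l|/\varepsilon^2\big)}{\gamma_l}. \tag{10}$$

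③ **Finally**, we substitute (1). We have $\beta_l^2=Ck_l^{(1-a)^2}K^{a(1-a)}N^{-a}$. This sequence grows geometrically, so
$$\sum_l\beta_l^2\le CK^{1-a}N^{-a}\le CN^{-a^2}.$$
The number of queries is at most
$$C\sum_l\frac{(k_l+\log N)\,N}{k_l^{\,a}K^{1-a}}\le CN\Big(1+\frac{\log N}{K^{1-a}}\Big)\le CN.$$
Rescaling $N$ by a constant completes the proof, since the risk is at most $1$ for any budget. ∎

*Proof of Prop. 1.* Take any $\varepsilon\in(0,1]$ and the net of Lem. 1. Use a single block with design $\mu$, whose test directions are the normalized differences of net points. The statistic $u(x)y$ has mean $\langle u,f\rangle$ and variance at most $2$.

Steps ① and ② above use only (2) and the bias and variance bounds. They therefore apply with $\beta_0=\varepsilon$ and $\gamma_0=\varepsilon^2$, without convexity or the condition $a>1/2$. By (10), $C\varepsilon^{-2-2/a}$ queries give risk $C\varepsilon^2$. Solving for $\varepsilon$ proves the claim. ∎

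## B Proofs in Sect. 4

*Proof of Lem. 5.* Let $\rho$ be the point mass at a uniformly random $q\in Q$. Condition on the seed, which fixes the design. At each point $x$ of the domain, $\mathbb Ef_\rho(x)^2\le4/M^2$. Comparison with pure noise bounds the mutual information:
$$I(q;y)\le\frac12\sum_t\mathbb Ef_\rho(x_t)^2\le\frac H4 .$$
Let $\bar q_i:=\mathbb E[q_i\mid y]$. Pinsker's inequality and the independence of the coordinates give
$$\frac12\sum_i\mathbb E\bar q_i^2\le\sum_iI(q_i;y)\le I(q;y).$$
The Bayes risk is therefore $\sum_i(1-\mathbb E\bar q_i^2)\ge H/2$. ∎

*Proof of Lem. 6.* ① **First**, we check that the queries are available. Given a light $\psi$, draw $U$ uniformly from $[0,1)$ and set
$$\varphi(q):=\operatorname{sign}(\psi(q))\,\big\lfloor M|\psi(q)|+U\big\rfloor/M.$$
This function is odd and satisfies $|\varphi|\le\min\{1,|\psi|+1/M\}$, so it is a probe. Its mean over $U$ is $\psi$. The answer to $\varphi$ thus has mean $\mathbb E_\rho\psi$ and variance at most $2$.

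The functions in Alg. 2 are odd because $\omega$ is even. Those in step 1 are bounded by $1/M$, so they are light. Those in step 3 are bounded by $1$ and vanish unless $|u\cdot q|>1$. If $|u|^2\le50/\lambda$, Hoeffding's inequality bounds the uniform probability of this event by $2e^{-\lambda/100}=1/M^2$. They are therefore light as well.

② **Second**, we analyze one attempt. The function $\omega$ is $1$-Lipschitz, so $\partial_i\Psi$ is $(\lambda+1)$-Lipschitz in coordinate $i$. Given $u^t$ and $i$, the quantity $G:=\lambda u_i^t-MY$ has mean $\partial_i\Psi(u^t)$ and variance at most $\delta^2$. Smoothness gives
$$\Psi(u^{t+1})\le\Psi(u^t)-\frac{G\,\partial_i\Psi(u^t)}{\lambda+1}+\frac{G^2}{2(\lambda+1)}.$$
Taking expectations,
$$\mathbb E\Psi(u^{t+1})\le\mathbb E\Psi(u^t)+\frac{\delta^2-\mathbb E|\nabla\Psi(u^t)|^2/H}{2(\lambda+1)}. \tag{11}$$

We have $\Psi(0)=0$, and $|\ell|\le3/2$ gives $\Psi(u)\ge\lambda|u|^2/2-3/2$. Summing (11) shows that the selected iterate satisfies
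$$\mathbb E|\nabla\Psi(u)|^2/H\le\delta^2+3(\lambda+1)/T\le4\delta^2 .$$
Since $T\le2(\lambda+1)/\delta^2$, (11) also gives $\mathbb E\Psi(u^t)\le1$ for all $t\le T$. Hence $\mathbb E|u|^2\le5/\lambda$, and an attempt fails with probability at most $1/10$.

③ **Finally**, we combine the attempts. They are independent and identically distributed, so the accepted vector has the law of one attempt conditioned on success. Under this law, $\mathbb E|\nabla\Psi(u)|^2/H\le4\delta^2/0.9\le5\delta^2$.

By (3), $\hat m-m(\rho)$ equals $\nabla\Psi(u)$ plus conditionally centered noise of variance at most $\delta^2$ per coordinate. All attempts fail with probability at most $10^{-J}\le\delta^2$, and the normalized loss is then at most $1$. The normalized risk is thus at most $7\delta^2$.

The number of queries is at most $JT\lceil2M^2/\delta^2\rceil+H\lceil2/\delta^2\rceil$, which proves the lemma when $\delta^{-2}\le H$. When $\delta^{-2}>H$, we instead estimate the mean of each light function $q_i/M$ from $\lceil2M^2/\delta^2\rceil$ queries and multiply by $M$. This has normalized risk at most $\delta^2$ and meets the stated budget. ∎

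*Proof of Thm. 2.* ① **First**, we define the class. Let $A:=2/a>2$. For each $j\ge1$, take a component with
$$\alpha_j:=2^{-j},\qquad H_j:=\lceil\alpha_j^{-A}\rceil,\qquad M_j:=\Big\lfloor\min\big\{\alpha_j^{-1},\,H_j^{(A-2)/4}\big\}\Big\rfloor .$$
Let $\mathcal X$ be the disjoint union of their domains. Give each of the $H_j$ coordinate points the weight $j^{-2}/H_j$, and each probe in $\Phi_j$ the weight $4^{-j}|\Phi_j|^{-2}$. The total weight lies in $[1,2]$, and we normalize it to obtain $\mu$.

Let $\mathcal F$ consist of all functions whose restriction to each component $j$ is $f_{\rho_j}$ for some distribution $\rho_j$. This class is convex, symmetric and bounded by $1$. Replacing each point by an interval of length equal to its mass transfers the problem to $[0,1)$ with Lebesgue measure.

② **Second**, we bound the active risk. We claim that, for all $j$ and all $\delta\in(0,1]$,
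$$M_j^2\min\{H_j,\delta^{-2}\}\le H_j\,\delta^{2-A}. \tag{12}$$
If $A\le4$, put $s:=(A-2)/2\in(0,1]$. Then $M_j^2\le H_j^s$ and $\min\{H_j,\delta^{-2}\}\le H_j^{1-s}\delta^{-2s}$, which gives (12). If $A>4$, then $M_j^2\le\alpha_j^{-2}\le H_j$ and $\delta^{-2}\le\delta^{2-A}$, which again gives (12).

Fix $\eta\in(0,1/2]$. On each component with $\alpha_j\ge\eta$, use Lem. 6 with $\delta=\eta/\alpha_j$ and predict $\alpha_j\hat m_i$ at coordinate point $i$. By (12), this takes at most
$$CH_j\delta^{-A}\log^2(1/\eta)\le C\eta^{-A}\log^2(1/\eta)$$
queries. On the coordinate points of the other components, predict $0$. The risk contributed by all coordinate points is at most $7\eta^2$, and the total number of queries is at most $C\eta^{-A}\log^3(1/\eta)$. Thus $n$ queries make this contribution at most $C(\log^3n/n)^a$.

The probes also contribute to the loss. With at most $n$ further queries, we query each $\varphi\in\Phi_j$ exactly $\lfloor n2^{-j}/|\Phi_j|\rfloor$ times. We predict the average answer, or $0$ if there is none. The mean squared error at that probe is at most $2^{j+1}|\Phi_j|/n$. All probes together therefore contribute at most $\sum_j2^{1-j}/n=2/n$. Rescaling $n$ proves the active bound.

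③ **Finally**, we bound the passive risk from below. Up to constant factors, $H_jM_j^2$ equals $\alpha_j^{-B}$, where
$$B:=\min\{A+2,\ A^2/2\}=2/b .$$
Given $n$, let $j$ be the smallest index with $H_jM_j^2\ge8n$. Then $\alpha_j^2\ge cn^{-b}$ and $j\le C\log n$.

Let the distributions of all other components be uniform, so that the function vanishes on them and queries there are uninformative. An estimate on $[0,1)$ can be averaged over each interval without increasing its loss. Dividing its values at the coordinate points of component $j$ by $\alpha_j$ gives an estimate of $m(\rho_j)$. These points have total mass at least $1/(2j^2)$, so Lem. 5 yields
$$R_n^{\rm pas}\ge\frac{\alpha_j^2}{4j^2}\ge\frac{c\,n^{-b}}{\log^2n}.$$
∎

*Proof of Cor. 1.* The function $b(a):=\max\{a^2,a/(1+a)\}$ is continuous. Its two branches cross at $a_*:=(\sqrt5-1)/2>1/2$. If the active exponent is at least $a\in(0,1]$, then Asm. 1 holds for every $a'\in(0,a)$. By Prop. 1 and Thm. 1, the passive exponent is at least $b(a')$ for all such $a'$, and hence at least $b(a)$. For $a<1$, Thm. 2 attains this value.

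A convex class with more than one element in $L^2(\mu)$ has active exponent in $[0,1]$. The difference $a-b(a)$ equals $a^2/(1+a)$ on $[0,a_*]$, where it increases. It equals $a-a^2$ on $[a_*,1]$, where it decreases. Its maximum is $a_*-a_*^2=\sqrt5-2$, and Thm. 2 with $a=a_*$ attains it. ∎
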